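\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\bb{{\bf b}}
\def\cc{{\bf c}}

\begin{document}
\title{A Sliding Window Proof of Sublinear Recovery\\ from Summary Based Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main guarantee of Khajehnejad, Yoo, Anandkumar and Hassibi for summary based compressed sensing: their SSII algorithm recovers a random $k$-sparse distinguishable vector of length $N$ from $\mathcal{O}(k\log N\log\log N)$ measurements, in time $\text{poly}(k\log N)$. The algorithm and the random matrices are unchanged. In place of concentration bounds, the proof uses Jensen's inequality and the sum $1/4+1/16+\cdots=1/3$. One choice of parameters serves for all $k\le N^{2/5}$, whereas the original estimate requires $k<N^{1/4}$. When $k\ge\log N$, the factor $\log\log N$ disappears.
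\end{abstract}

\section{Introduction}

When a sparse signal is very long, a compressed sensing decoder cannot afford to visit all of its coordinates. Khajehnejad, Yoo, Anandkumar and Hassibi \cite{KYAH} addressed this with matrices that index the $N=2^n$ coordinates by binary labels, and record the marginals of the signal on sets of $d$ label positions. Their main result concerns a decoder called summarized support index inference (SSII). It consists of a weak recovery theorem \cite[Theorem 3.3]{KYAH} and the resulting count of $\mathcal{O}(k\log N\log\log N)$ measurements \cite[Section 4]{KYAH}. We prove both here. Their guarantees for complete codebooks and for the Mix and Match algorithm are separate results, which we do not revisit.

The difficulty is to show that each label in the support is separated from all the others by a good share of the $d$-sets. These sets overlap heavily, so the events involved are dependent. In \cite{KYAH}, this is handled through two threshold functions, a comparison between them, and a Chernoff estimate involving a ratio of binomial coefficients. These are collected in a lemma whose proof is omitted, and the parameters of the lemma must then be balanced against $k$ and $d$.

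Our observation is that, by convexity, it suffices to examine a single window sliding along the label two positions at a time. Another label that matched the window $D$ steps ago must match $2D$ new bits to do so again, as long as the two windows overlap. The whole effect of the dependence is therefore the term $\sum_{D\ge1}4^{-D}=1/3$. No threshold has to be chosen, and no exceptional configurations of labels have to be set aside. The argument also keeps $2^d$ within a constant factor of $k$, which the original estimate does not do for large $k$ (see Section \ref{sec:bounds}).

Several ingredients are borrowed. The sufficient condition for recovery and the union bound in Section \ref{sec:alg} are those of \cite{KYAH}; what is new is Section \ref{sec:bounds}. Averaging over permutations and applying Jensen's inequality is Hoeffding's device for $U$-statistics \cite[Section 5]{Hoeffding}, where the blocks are disjoint. The geometric decay for overlapping windows is familiar from runs in coin tossing \cite{AGG}, and using bounds on intersections in place of independence is as in \cite{PS}. Finding and subtracting isolated entries is common to many fast decoders, e.g.\ \cite{Sudocodes,BGIKS}. The closest of these to our setting is that of Scheibler, Haghighatshoar and Vetterli \cite{SHV}, who hash a random support by blocks of label bits to compute a sparse Hadamard transform. Their blocks belong to the measurement design, while our windows appear only in the analysis. The proofs below rely on no result from these papers.

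\section{Measurement Structures}
\label{sec:meas}

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The entries of $\x\in\mathbb{R}^N$, where $N=2^n$, are indexed by \emph{labels} $\bb\in\{0,1\}^n$, and $\bb(S)$ is the restriction of $\bb$ to $S\subseteq[n]$.

\begin{definition}[\cite{KYAH}]
A summary is a pair $(S,\cc)$ with $S\subseteq[n]$, $|S|=d$ and $\cc\in\{0,1\}^S$. Its measurement is
\[
y(S,\cc)=\sum_{\bb:\ \bb(S)=\cc}x_{\bb}.
\]
A summary codebook is a family of $d$-sets, each taken with all $2^d$ patterns $\cc$. Its measurements form the vector $\y=A\x$.
\end{definition}

We use the random model of \cite{KYAH}. A \emph{random $(m,n,d)$ codebook} is obtained by drawing $m$ uniform $d$-sets independently and dropping repetitions, so that $A$ has $M\le2^dm$ rows. A \emph{random $k$-sparse vector} is supported on labels $\bb_1,\dots,\bb_k$ that are uniform, independent, and independent of the codebook. A coincidence of two labels counts as a failure. The nonzero values are arbitrary, provided that $\x$ is \emph{distinguishable}, which means that their $2^k$ subset sums are distinct. In particular, no nonempty subset sums to zero.

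\section{Recovery Algorithm}
\label{sec:alg}

The SSII decoder of \cite{KYAH} is restated as Alg.~\ref{alg:ssii}. Its analysis involves one random variable.

\begin{definition}
A set $S$ isolates $\bb_i$ if $\bb_\ell(S)\ne\bb_i(S)$ for every $\ell\ne i$. Among the $d$-sets containing position $1$, let $q$ be the fraction that isolate $\bb_1$.
\end{definition}

\begin{algorithm}[ht]
\caption{SSII}
\label{alg:ssii}
\begin{algorithmic}[1]
\STATE Try steps 2--4 for each distinct nonzero value $v$ of $\y$. Stop when no value is left to try.
\STATE Starting from a blank word $\bb$, write $\bb(S):=\cc$ for every summary with $y(S,\cc)=v$. In case of a conflict, pass to the next value.
\STATE While some set $S$ of the codebook contains a blank position, and has exactly one pattern $\cc$ that is compatible with $\bb$ and satisfies $y(S,\cc)\ne0$, write $\bb(S):=\cc$.
\STATE If $\bb$ is complete, output $x_{\bb}=v$, subtract $v$ times column $\bb$ of $A$ from $\y$, and restart step 1.
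\end{algorithmic}
\end{algorithm}

\begin{thm}[Weak Recovery for SSII]
\label{thm:weak}
For a random $(m,n,d)$ codebook and a random $k$-sparse distinguishable vector, Alg.~\ref{alg:ssii} satisfies
\begin{equation}
\label{eq:weak}
\Prob(\text{failure})\le kn\,\E\left[(1-qd/n)^m\right].
\end{equation}
In particular, if $\Prob(q\ge\epsilon)\ge p$, then recovery succeeds with probability at least $1-kn\left(1-p+p(1-\epsilon d/n)^m\right)$.
\end{thm}

\begin{proof}
We first check that every output is correct. A nonzero value $v$ of $\y$ is the sum of $\x$ over a unique nonempty set $U$ of support labels. All labels in $U$ conform to every summary of value $v$, so they agree with all bits written in step 2, and no conflict occurs. Step 3 preserves this agreement: for $\bb_i\in U$, the pattern $\bb_i(S)$ is compatible with $\bb$ and has a nonzero measurement, so it equals $\cc$. Hence a complete word forces $U=\{\bb\}$.

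Let $\mathcal{E}$ be the event that, for every $i\in[k]$ and $j\in[n]$, some set of the codebook contains $j$ and isolates $\bb_i$. On $\mathcal{E}$, step 2 applied to $v=x_{\bb_i}$ writes all of $\bb_i$. Removing an entry preserves isolation and distinguishability, so the algorithm continues until all of $\x$ is found.

Given the labels, a uniform $d$-set contains position $1$ and isolates $\bb_1$ with probability $qd/n$. Thus the pair $(i,j)=(1,1)$ violates $\mathcal{E}$ with probability $\E[(1-qd/n)^m]$. By symmetry the same holds for all $kn$ pairs, which gives (\ref{eq:weak}). For the last assertion, bound $(1-qd/n)^m$ by $(1-\epsilon d/n)^m$ when $q\ge\epsilon$, and by $1$ otherwise.
\end{proof}

This contains \cite[Theorem 3.3]{KYAH}. The hypothesis there, $k\le f'_W(n,d,p,\epsilon)$, says that for some number $k'\ge k$ of random labels, with probability at least $p$, each label is isolated by at least a fraction $\epsilon$ of the $d$-sets containing position $1$. Discarding $k'-k$ labels gives $\Prob(q\ge\epsilon)\ge p$.

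The event $\mathcal{E}$ forces the labels to be distinct, so conditioning on distinctness can only raise its probability. Adding sets to the codebook also preserves $\mathcal{E}$. Our recovery bounds therefore hold as well for a uniform support of size exactly $k$, and for a uniform codebook of exactly $m$ distinct sets.

The algorithm makes at most $k$ subtractions. Each pass through step 1 tries at most $M$ values, and each value takes $\mathcal{O}(n)$ scans of the $M$ summaries. The running time is thus $\text{poly}(k,M,n)$.

\section{Recovery Bounds}
\label{sec:bounds}

It remains to estimate the expectation in (\ref{eq:weak}), which is at most $\E\,e^{-\theta q}$ with $\theta=md/n$.

\begin{lem}[Sliding Windows]
\label{lem:window}
Let $d\ge2$ and $r\ge1$ be integers with $d+2r-2\le n$, and let $\theta\ge0$. Then
\[
\E\,e^{-\theta q}\le\left(\tfrac13+k2^{1-d}+e^{-\theta/r}\right)^r.
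\]
\end{lem}

\begin{proof}
Put $\beta=\frac13+k2^{1-d}$, and consider the $d$-sets
\[
W_t=\{1\}\cup\{2t,2t+1,\dots,2t+d-2\},\qquad 1\le t\le r.
\]
Call $\bb_2,\dots,\bb_k$ the \emph{rivals}. A rival \emph{blocks} $W_t$ if it agrees with $\bb_1$ on $W_t$. We claim that for every $T\subseteq[r]$,
\begin{equation}
\label{eq:blocked}
\Prob(W_t\text{ is blocked for all }t\in T)\le\beta^{|T|}.
\end{equation}

Fix $\bb_1$, and take a union bound over all ways of assigning a blocking rival to each $t\in T$. Build the assignment in increasing order of $t$, and condition on the earlier windows being blocked by their assigned rivals. This constrains each rival only on the windows assigned to it. A rival not yet used blocks $W_t$ with conditional probability $2^{-d}$. A rival last used for $W_{t-D}$ has $\min(2D,d-1)$ unconstrained bits in $W_t$, so it blocks $W_t$ with conditional probability at most $2^{1-d}+4^{-D}$. Each window was assigned just one rival, so \emph{different rivals have different values of $D$}. The conditional probabilities therefore add up to at most
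\[
k2^{1-d}+\sum_{D\ge1}4^{-D}=\beta.
\]
Each element of $T$ thus multiplies the sum over assignments by at most $\beta$, which proves (\ref{eq:blocked}).

Now let $\pi$ be a uniform permutation of $[n]$ fixing $1$, independent of the labels, and let $X$ be the number of $t$ for which $\pi(W_t)$ isolates $\bb_1$. Each $\pi(W_t)$ is a uniform $d$-set containing $1$, so $q=\E[X/r\mid\bb_1,\dots,\bb_k]$. By Jensen's inequality, $\E\,e^{-\theta q}\le\E\,e^{-\theta X/r}$. Permuting positions does not change the law of the labels, so the last expectation may be computed with $\pi$ equal to the identity. Summing over the possible sets $T$ of blocked windows and using (\ref{eq:blocked}), we get
\[
\E\,e^{-\theta X/r}\le\sum_{T\subseteq[r]}\beta^{|T|}\left(e^{-\theta/r}\right)^{r-|T|}=\left(\beta+e^{-\theta/r}\right)^r.\qedhere
\]
\end{proof}

\begin{thm}[Number of Measurements for SSII]
\label{thm:main}
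Let $0<\delta<1$, and suppose that
\begin{equation}
\label{eq:range}
\log k+6+2\ln(kn/\delta)\le n.
\end{equation}
Put $d=\lceil\log k\rceil+6$, $r=\lceil\ln(kn/\delta)\rceil$ and $m=\lceil6nr/d\rceil$. With a random $(m,n,d)$ codebook, Alg.~\ref{alg:ssii} recovers a random $k$-sparse distinguishable vector with probability at least $1-\delta$, in time $\text{poly}(k\log N)$, from
\begin{equation}
\label{eq:M}
M=\mathcal{O}\left(k\log N\left(1+\frac{\ln(n/\delta)}{\log k+6}\right)\right)
\end{equation}
measurements. The implied constant is absolute.
\end{thm}

\begin{proof}
By (\ref{eq:range}), the integer $d+2r-2$ is less than $n+1$, so Lemma \ref{lem:window} applies. We have $k2^{1-d}\le1/32$ and $\theta=md/n\ge6r$. Since $\frac13+\frac1{32}+e^{-6}<0.3671<e^{-1}$, Theorem \ref{thm:weak} gives
\[
\Prob(\text{failure})\le kn\,e^{-r}\le\delta.
\]
Finally, $M\le2^dm\le128k\cdot7nr/d$ and $r\le d+\ln(n/\delta)$, which gives (\ref{eq:M}). As $r\le n$, the running time $\text{poly}(k,M,n)$ is polynomial in $kn$.
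\end{proof}

\noindent\textbf{\emph{The Asymptotic Bound.}} Take $\delta=n^{-c}$ for any fixed $c>0$. Since $\frac25(1+2\ln2)<1$, condition (\ref{eq:range}) holds for all $k\le N^{2/5}$ once $N$ is large. Recovery then succeeds with probability at least $1-n^{-c}$ from
\[
M=\mathcal{O}(k\log N\log\log N)
\]
measurements. If also $k\ge\log N$, then (\ref{eq:M}) becomes $M=\mathcal{O}(k\log N)$.

\medskip
\noindent\textbf{\emph{Comparison with the Original Estimate.}} No range of $k$ is stated in \cite{KYAH}, but one is implicit. The measurement count is deduced there from
\begin{equation}
\label{eq:old}
\Prob(\text{failure})\le k^3ne^{-\alpha n}+kn\left(1-(1-\lambda)d/n\right)^m,
\end{equation}
where $0<\alpha<1/2$, $0<\lambda<1$ and $k=\lambda(1/2+\sqrt{\alpha/2})^{-d}$. The first term exceeds $1$ when $k\ge N^{1/4}$. More precisely, if the right side of (\ref{eq:old}) is at most $\delta$, then $4\ln k+2\ln(kn/\delta)<n$. This implies (\ref{eq:range}) when $k\ge11$, and implies it with $e^3\delta$ in place of $\delta$ when $k\le10$. So Theorem \ref{thm:main} covers the whole range of (\ref{eq:old}), including exponentially small failure probabilities.

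The relation between $k$ and $d$ in (\ref{eq:old}) also gives
\[
2^d\ge k\,(1+\sqrt{2\alpha})^d\ge k^{1+\sqrt{2\alpha}},
\]
because $d\ge\log k$ and $1+z\ge2^z$ on $[0,1]$. For $k=N^\gamma$, the first term of (\ref{eq:old}) is below $1$ only if $\alpha>2\gamma$, so that estimate calls for at least $k^{1+2\sqrt\gamma}$ measurements. For every fixed $0<\gamma\le2/5$, Theorem \ref{thm:main} needs $\mathcal{O}(k\log N)$.

\end{document}
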